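\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\g}{\gamma}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Imp}{\mathcal{B}}
\newcommand{\Fam}{\mathcal{P}}
\newcommand{\s}{\mathit{sup}}
\newcommand{\conf}{\mathit{conf}}
\newcommand{\F}{\mathit{F}_{\tau}}
\newcommand{\FC}{\mathit{FC}_{\tau}}
\newcommand{\FG}{\mathit{FG}_{\tau}}
\newcommand{\RR}{\mathit{RR}_{\tau,\g}}
\newcommand{\RI}{\mathit{RI}_{\tau,\g}}
\newcommand{\CRI}{\overline{\mathit{RI}}_{\tau,\g}}
\newcommand{\Bstar}{\mathcal{B}^{*}_{\tau,\g}}
\newcommand{\mxs}{\mathit{mxs}}
\newcommand{\mns}{\mathit{mns}}
\newcommand{\bmns}{\mathit{bmns}}
\newcommand{\mxgs}{\mathit{mxgs}}
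\newcommand{\cl}[1]{\overline{#1}}

\title{A Short Proof of the Closed-Set Characterizations\\
of Bases of Association Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dataset usually has too many association rules to read, so they are
summarized by a basis, such as the representative rules or the basis
$\Bstar$. Balc\'azar, Garc\'\i{}a-Saiz, G\'omez-P\'erez and
T\^{i}rn\u{a}uc\u{a} (arXiv:1012.0735) gave four criteria that tell which
closed itemsets contribute to these two bases, and with which antecedents.
We derive all four, one of them with a necessary correction, from a single
lemma: the antecedents of an itemset are the minimal ones among its proper
subsets with support in a certain interval. The proof is self-contained. In
particular, we obtain the characterization of closure-based redundancy from
one dataset of three transactions.
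\end{abstract}

\section{Introduction}

An association rule $X\to Y$ asserts that transactions containing the items
of $X$ tend to contain those of $Y$. Its \emph{confidence} measures how
strong the tendency is, and its \emph{support} measures how much of the data
exhibits it. A miner reports the rules that reach given thresholds for both.

Many of the reported rules follow from others, and it is enough to present a
basis. The usual one is that of the \emph{representative}, or
\emph{essential}, rules \cite{Krys98,AggYu01}. When the rules of
confidence~1 are kept apart and may be used in deductions, the same role is
played by the basis $\Bstar$ of \cite{Balc10}.

A way of computing the representative rules from the frequent closed itemsets
was proposed in \cite{Krys01}: discard the closed sets that yield no rule,
then find the antecedents of the others. It was shown in \cite{BGGT10} that
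the first step discards too much. The main result of that paper is an exact
criterion for the sets to be kept, accompanied by a criterion for their
antecedents (Propositions~5 and~6 there). Both are then extended to $\Bstar$
(Propositions~8 and~9 there). Each of the four has its own proof, and the last
two also rest on a theorem quoted from \cite{Balc10}.

We give one argument for all four. To a frequent set $X$ we attach its
\emph{window}, the family of proper subsets of $X$ whose support lies between
two explicit bounds. One chain of inequalities shows that the representative
antecedents of $X$ are the minimal members of the window, and that its
antecedents in $\Bstar$ are minimal among the closed members. The criteria for
antecedents spell out this minimality. The criteria for closed sets say only
that a finite family has a minimal member if and only if it is not empty.

Our conventions are those of \cite{BGGT10}: antecedents may be empty and
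thresholds are not strict. Three of the four criteria are proved as stated
there. The fourth, on antecedents in $\Bstar$, is false as printed; we give a
counterexample and prove the correct version, which differs in one parameter.
No proof below depends on a cited result.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:RR} proves the
window lemma and deduces the main result. Section~\ref{sec:closure} gives a
short proof of the theorem quoted from \cite{Balc10} and applies the same
lemma to $\Bstar$. Section~\ref{sec:comp} compares these proofs with the
earlier ones, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

\emph{Itemsets} are subsets of a finite set $\U$, and $\subset$ means proper
inclusion. A dataset $\D$ is a finite nonempty multiset of itemsets, called
transactions. The \emph{support} $\s(X)$ is the fraction of transactions that
contain $X$, so $X\subseteq Y$ implies $\s(X)\ge\s(Y)$.

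The \emph{closure} $\cl X$ is the intersection of the transactions that
contain $X$, or $\U$ if there are none. It is the largest superset of $X$ with
the same support, and the map $X\mapsto\cl X$ is monotone and idempotent. A
set is \emph{closed} if it equals its closure, and is a \emph{minimal
generator} if all its proper subsets have larger support.

Fix thresholds $\tau,\g\in(0,1]$. A set is \emph{frequent} if its support is
at least $\tau$; its subsets are then frequent too. We write $\F$, $\FC$ and
$\FG$ for the frequent sets, the frequent closed sets and the frequent
minimal generators.

\subsection{Rules, Covers and Support Parameters}

For $A\subset X$, we write $[A,X]$ for the rule $A\to X\setminus A$, and call
$A$ and $X$ its lower and upper \emph{ends}. Its confidence is
$\conf[A,X]=\s(X)/\s(A)$, taken to be~1 if $\s(A)=0$. The rule is
\emph{valid} if $X$ is frequent and $\g\,\s(A)\le\s(X)$.

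A rule $[B,Z]$ \emph{covers} $[A,X]$ if $B\subseteq A$ and $X\subseteq Z$.
The set $\RR$ of \emph{representative rules} consists of the valid rules that
no other valid rule covers, and $\RI$ consists of the sets in $\FC$ that are
the upper end of a representative rule.

The criteria involve four parameters of a frequent set $X$. The first two come
from \cite{Krys01} and the others from \cite{BGGT10}. We omit their subscripts
$\tau$ and $\g$, and put $\max\emptyset=0$ and $\min\emptyset=\infty$.
\begin{align*}
\mxs(X)&=\max\{\s(Z)\mid Z\in\FC,\ Z\supset X\},\\
\mns(X)&=\min\{\s(B)\mid B\in\FG,\ B\subset X\},\\
\mxgs(X)&=\max\{\s(B)\mid B\in\FG,\ B\subset X,\ \g\,\s(B)\le\s(X)\},\\
\bmns(X)&=\min\{\s(B)\mid B\in\FC,\ B\subset X\}.
\end{align*}

\begin{lemma}\label{lem:param}
The values $\mxs(X)$, $\mns(X)$ and $\mxgs(X)$ are unchanged if $\FC$ and
$\FG$ are replaced by $\F$ in their definitions.
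\end{lemma}

\begin{proof}
A frequent $Z\supset X$ has the same support as the closed set
$\cl Z\supset X$. Given $B\subset X$, a smallest subset of $B$ with the same
support is a minimal generator.
\end{proof}

\section{Characterizing Representative Rules by Windows}\label{sec:RR}

\subsection{The Window of an Itemset}

The \emph{window} of a frequent set $X$ is
\[
W(X)=\{B\subset X\mid \mxs(X)<\g\,\s(B)\le\s(X)\}.
\]
To treat both bases at once, let $\Fam$ be either $\F$ or $\FC$. A valid rule
with both ends in $\Fam$ is \emph{maximal over} $\Fam$ if no other such rule
covers it. The rules maximal over $\F$ are, by definition, the representative
rules. Minimality in a family of sets always refers to inclusion.

\begin{lemma}\label{lem:window}
Let $A\subset X$ be sets in $\Fam$. Then $[A,X]$ is maximal over $\Fam$ if
and only if $A$ is a minimal member of $W(X)\cap\Fam$.
\end{lemma}

\begin{proof}
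If $A\notin W(X)$, both sides fail. Indeed, either $[A,X]$ is not valid, or
$0<\g\,\s(A)\le\mxs(X)$ and the set $Z\in\FC$ that attains $\mxs(X)$ gives
another valid rule $[A,Z]$ covering it.

If $A\in W(X)$, then $[A,X]$ is valid, and every valid $[B,Z]$ that covers it
satisfies
\begin{equation}\label{eq:chain}
\s(Z)\ \ge\ \g\,\s(B)\ \ge\ \g\,\s(A)\ >\ \mxs(X).
\end{equation}
By Lemma~\ref{lem:param} this forces $Z=X$, and then \eqref{eq:chain} says
that $B\in W(X)$. So the valid rules covering $[A,X]$ are exactly the rules
$[B,X]$ with $B\subseteq A$ and $B\in W(X)$. Restricting $B$ to $\Fam$ gives
the claim.
\end{proof}

\subsection{Closed Sets and Their Antecedents}

Two observations translate the window into the parameters.
\begin{itemize}
\item[(W1)] \emph{$W(X)\neq\emptyset$ if and only if $\g\,\mxgs(X)>\mxs(X)$,
and then $\mxgs(X)$ is the largest support in $W(X)$.} Indeed, by
Lemma~\ref{lem:param}, $\mxgs(X)$ is the largest support of a set $B\subset X$
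that meets the upper bound of the window, or $0$ if there is none.
\item[(W2)] \emph{If $B\subset A\in W(X)$, then $B\notin W(X)$ if and only if
$\s(X)/\g<\s(B)$.} Indeed, $B$ inherits the lower bound from $A$.
\end{itemize}

\begin{theorem}[Propositions 5 and 6 of \cite{BGGT10}]\label{thm:RR}
We have
\[
\RI=\{X\in\FC\mid \g\,\mxgs(X)>\mxs(X)\}.
\]
Moreover, for every frequent $X$ and every $A\subset X$,
\begin{equation}\label{eq:RR}
[A,X]\in\RR\iff \mxs(X)/\g<\s(A)\le\s(X)/\g<\mns(A).
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:window} with $\Fam=\F$. The finite family $W(X)$ has a
minimal member if and only if it is not empty, so (W1) gives the first claim.
The first two inequalities in \eqref{eq:RR} say that $A\in W(X)$. By (W2) and
Lemma~\ref{lem:param}, the third then says that no proper subset of $A$ is in
$W(X)$.
\end{proof}

The inequalities in \eqref{eq:RR} imply $\mxs(X)<\s(X)$ and $\s(A)<\mns(A)$.
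By Lemma~\ref{lem:param}, we recover the known fact that the upper end of a
representative rule is closed and its lower end is a minimal generator. Hence
applying the two tests to all $X\in\FC$ and $A\in\FG$ with $A\subset X$ lists
exactly $\RR$. This is the correctness of Algorithm~1 of \cite{BGGT10}.

\begin{example}\label{ex:run}
The running example of \cite{BGGT10} has the transactions $abcdef$, $abcde$,
$ab$, $ac$, $bc$ and $ad$. Take $\tau=0.15$, $\g=0.4$ and $X=abcde$. Then
$\s(X)=2/6$ and $\mxs(X)=1/6$, so the window consists of the subsets with
support in $(2.5/6,\,5/6]$:
\[
W(X)=\{a,\ b,\ c,\ d,\ ab,\ ac,\ ad,\ bc\}.
\]
The representative antecedents of $X$ are therefore $a$, $b$, $c$ and $d$.

In our conventions, the test of \cite{Krys01} reads
$\mxs(X)<\g\,\mns(X)\le\s(X)$. It asks whether a least frequent proper subset
of $X$ lies in the window. That is sufficient for $W(X)\neq\emptyset$ but not
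necessary, and here it fails because $\mns(X)=2/6$.
\end{example}

\section{Characterizing the Closure-Based Basis by Windows}\label{sec:closure}

Let $\Imp$ be any set of rules, regarded as exact implications. An itemset
\emph{respects} $\Imp$ if, whenever it contains the lower end of a rule of
$\Imp$, it contains the upper end. The set $\U$ respects $\Imp$, and the
property is preserved by intersections. So every $X$ has a least superset that
respects $\Imp$, which we denote by $\cl X$ in the next proposition.

A rule $[A,X]$ is \emph{closure-based redundant}, or just \emph{redundant},
with respect to $[B,Z]$ if $\conf[A,X]\ge\conf[B,Z]$ in every dataset whose
transactions respect $\Imp$. The following characterization is due to
\cite{Balc10} and is quoted as Theorem~1 in \cite{BGGT10}.

\begin{proposition}\label{prop:red}
Suppose that $X\not\subseteq\cl A$. Then $[A,X]$ is redundant with respect to
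$[B,Z]$ if and only if $B\subseteq\cl A$ and $X\subseteq\cl Z$.
\end{proposition}

\begin{proof}
If all transactions respect $\Imp$, each set has the same support as its
closure. The inclusions then give $\s(A)\le\s(B)$ and $\s(X)\ge\s(Z)$, hence
$\conf[A,X]\ge\conf[B,Z]$.

For the converse, take the dataset with the three transactions $\cl A$,
$\cl Z$ and $\U$, all of which respect $\Imp$. The first contains $A$ but not
$X$, so $\conf[A,X]\le 2/3$, with equality only if the other two contain $X$.
The last two contain $Z$, so $\conf[B,Z]\ge 2/3$, with equality only if all
three contain $B$. Redundancy forces both equalities, so $X\subseteq\cl Z$ and
$B\subseteq\cl A$.
\end{proof}

From now on, $\Imp$ is the set of all rules of confidence~1 in $\D$. The two
meanings of $\cl X$ then agree: the intersection of the transactions
containing $X$ respects $\Imp$, and $X$ implies it with confidence~1.

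Two rules are \emph{closure-equivalent} if their corresponding ends have the
same closures. A valid rule of confidence below~1 is \emph{irredundant} if
every valid rule with respect to which it is redundant is closure-equivalent
to it. This property depends only on the closures of its ends. The basis
$\Bstar$ has one rule from each class of irredundant rules, the one with
closed ends. We write $\CRI$ for the set of upper ends of the rules in
$\Bstar$.

\begin{lemma}\label{lem:basis}
The basis $\Bstar$ consists of the rules that are maximal over $\FC$.
\end{lemma}

\begin{proof}
Let $[A,X]$ be valid with closed ends. Then $X\not\subseteq A=\cl A$, so its
confidence is below~1. By Proposition~\ref{prop:red}, it is redundant with
respect to a valid $[B,Z]$ if and only if $\cl B\subseteq A$ and
$X\subseteq\cl Z$, that is, if and only if $[\cl B,\cl Z]$ is a rule that
covers it. This rule is valid, has closed ends, and equals $[A,X]$ exactly
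when $[B,Z]$ is closure-equivalent to $[A,X]$. Every valid rule with closed
ends that covers $[A,X]$ arises in this way, from itself.
\end{proof}

\begin{theorem}[Proposition 8 and, corrected, Proposition 9 of
\cite{BGGT10}]\label{thm:B}
We have
\[
\CRI=\{X\in\FC\mid \g\,\mxgs(X)>\mxs(X)\text{ and }\mxgs(X)>\s(X)\}.
\]
Moreover, for all $A\subset X$ in $\FC$,
\begin{equation}\label{eq:B}
[A,X]\in\Bstar\iff \mxs(X)/\g<\s(A)\le\s(X)/\g<\bmns(A).
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:window} and~\ref{lem:basis}, the antecedents of $X\in\FC$
in $\Bstar$ are the minimal members of $W(X)\cap\FC$. Together with (W2), this
gives \eqref{eq:B}. It also shows that $X\in\CRI$ if and only if $W(X)$ has a
closed member. As $X$ is closed, a set $B\subset X$ has $\cl B\subset X$
exactly when $\s(B)>\s(X)$. Since closure preserves support, $W(X)$ has a
closed member if and only if it has a member of support greater than $\s(X)$.
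Now apply (W1).
\end{proof}

Proposition~9 of \cite{BGGT10} has $\mns(A)$ where \eqref{eq:B} has
$\bmns(A)$. If the closed set $A$ is a minimal generator, then each
$B\subset A$ has $\cl B\subset A$, so the two parameters agree and
\eqref{eq:B} is the printed statement. Otherwise $\mns(A)=\s(A)$ and the
printed inequalities cannot hold, although $A$ can still be an antecedent in
the basis.

\begin{example}
Keep the data and thresholds of Example~\ref{ex:run}, and let $X=abcdef$. Here
$\mxs(X)=0$ and $\s(X)/\g=2.5/6$. The only closed member of $W(X)$ is
$A=abcde$, so $abcde\to f$ belongs to $\Bstar$. The value $\bmns(A)=3/6$
accepts this rule, whereas $\mns(A)=2/6$ would reject it.
\end{example}

\section{Comparison with Earlier Proofs}\label{sec:comp}

The closest precedents of Lemma~\ref{lem:window} are the description of
essential rules by \emph{boundaries} in \cite{AggYu01} and its reformulation
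by \emph{valid antecedents} in \cite{Balc10} (Definition~3.14 and
Corollary~3.18), a paper which also treats $\Bstar$ as the analogue on closed
sets. With boundaries, one first takes the minimal antecedents of $X$ and then
deletes those that also serve a larger set. It remains to decide whether any
antecedent survives. We delete first and minimize last, so that this question
does not arise. The estimate \eqref{eq:chain} itself is just the
antimonotonicity of support, and forms of it occur in Lemma~3.13 of
\cite{Balc10} and in the proofs of \cite{BGGT10}. The two bounds of the window
are the constants $c_1$ and $c_2$ of the latter paper, multiplied by $\g$.

The proofs in \cite{BGGT10} are elementary too, but they use the following
steps, all of which are avoided here.
\begin{itemize}
\item They rely on a preliminary result, stated there without proof as
Proposition~3: covers may be tested by moving one end at a time, and the ends
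of a representative rule are a minimal generator and a closed set. The chain
\eqref{eq:chain} handles both ends together, and the second fact comes out as
a corollary.
\item For each basis, they choose a generator of maximum support, build a rule
from it, and exclude larger upper ends and smaller lower ends in turn. The
converse inclusion and the criterion for antecedents are then argued
separately. Here no rule has to be built, and covers are compared with the
support bounds once, in Lemma~\ref{lem:window}.
\item For $\Bstar$, they first show that a rule outside the basis is redundant
with respect to an inequivalent rule inside it (Proposition~7), using the
completeness of the basis. We need neither fact.
\end{itemize}

As for Proposition~\ref{prop:red}, the idea of using the ends of the two
rules, or their closures, as transactions is from \cite{Balc10}. There, each
inclusion that might fail gets its own dataset, with adjustable
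multiplicities. Adding the transaction $\U$ lets one fixed dataset yield both
inclusions. The adjustable datasets also serve for entailment at a fixed
confidence threshold, which we do not need; \cite{ABP19} extends that theory
to several premises by linear programming duality.

Our comparison and our correction refer to the arXiv text of \cite{BGGT10}. We
have not been able to consult the later journal article \cite{TBG20} on the
same problem.

\section{Conclusions}\label{sec:concl}

Both bases can be read off the windows of the frequent closed sets. The minimal
members of $W(X)$ give the representative rules with upper end $X$, and the
sets that are minimal among its closed members give the rules of $\Bstar$. The
criteria of \cite{BGGT10} are the numerical form of these two statements. The
same description shows why the test of \cite{Krys01} is only sufficient, and
why the test for antecedents in $\Bstar$ must use $\bmns$.

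\end{document}
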